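\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bg}{\bs{g}}
\newcommand{\be}{\bs{e}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\bt}{\bs{\theta}}
\newcommand{\one}{\bs{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Energy Cost of Error Accumulation:\\ Exact Limits for Sparsified Gradient Descent Over-the-Air}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the vectors that wireless devices transmit in analog distributed stochastic gradient descent (A-DSGD), where each device adds its accumulated error to its gradient and keeps the $k$ largest of the $d$ entries. Over the air, the size of these entries is paid for in energy, and we ask how much energy error accumulation adds. For $k$ dividing $d$, we show that the energy of every gradient sequence is multiplied by at most $d/k$, and that no sparsifier with bounded accumulated error has a smaller factor. The reason is that, in sorted coordinates, the accumulator is a shift register. The same inequality gives the exact range of stable learning rates: one device converges on all $L$-smooth strongly convex losses if and only if $\eta<2k/(dL)$. This is up to four times the range available for general contractive compressors. Per transmitted entry, the best worst-case rate equals that of uncompressed gradient descent, to first order in the inverse condition number. For several devices whose mini-batch losses share a minimizer, the constant $2$ remains valid if their sparsity patterns agree. Otherwise it provably drops, to a value between $1.818$ and $1.857$ for large $d/k$. Finally, we show that the per-device power normalization of A-DSGD can cause divergence at arbitrarily small learning rates, even without noise, and that the energy bound allows it to be replaced by one fixed gain.
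\end{abstract}

\section{Introduction}

Phones, vehicles and sensors collect more data than they can upload, and federated learning lets them train a model while the data stay in place. In the usual formulation, $M$ devices and a parameter server (PS) minimize
\begin{equation}
F(\bt)=\frac1M\sum\nolimits_{m=1}^M F_m(\bt),\qquad \bt\in\mathbb{R}^d,
\end{equation}
where $F_m$ is the loss on the data of device $m$. In each iteration the devices compute gradients, and the PS takes a step against their average. Since $d$ is large and the uplink is narrow, a device often sends only the $k$ entries of largest magnitude, and adds the remainder to its next gradient \cite{Seide,Aji}. This is \textit{top-$k$ sparsification with error accumulation}, also called error feedback.

Amiri and G\"und\"uz \cite{AG} brought this technique to the wireless multiple access channel (MAC). In their A-DSGD algorithm, the sparsified gradients are projected, scaled and transmitted without coding, so that the channel adds them. This gives the sparsified gradient a new role. A floating-point link charges the same for a large entry as for a small one, whereas an analog link charges for its square. The entries are also large by design, since an entry is sent only when it has outgrown the others. In A-DSGD their size sets the scaling factor of each device, and hence both the effective noise and the weight of that device in the average.

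In this paper we ask: \textit{by what factor can error accumulation increase the energy of a gradient sequence?} We answer this exactly. The answer also determines the largest stable learning rate, so it is relevant to digital links as well.

\subsection{Prior Works}

Most of the theory of error accumulation \cite{SCJ,Alistarh,Karimireddy,Stich,Beznosikov} uses one property of the top-$k$ map, the contraction
\begin{equation}\label{contr}
\|\bx-\mathrm{sp}_k(\bx)\|\le\lambda\|\bx\|,\qquad \lambda\triangleq\sqrt{1-k/d}.
\end{equation}
This gives convergence on $L$-smooth losses for learning rates of order $k/(dL)$. Berg Thomsen, Taylor and Dieuleveut \cite{BTD1} gave a tight analysis for the class of all compressors satisfying \eqref{contr}, and later treated several agents \cite{BTD2}. For one device and a $c$-strongly convex loss, their optimal learning rate is
\begin{equation}\label{btd}
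\frac{2}{L+c}\cdot\frac{1-\lambda}{1+\lambda}=\frac{2k}{d(L+c)}\cdot\frac{1}{(1+\lambda)^2}.
\end{equation}
Tightness over this class does not determine the worst case of top-$k$ itself. Better guarantees for top-$k$ are known under additional conditions, such as bell-shaped gradient histograms \cite{Shi} or rare features \cite{RGB}. The large steps caused by accumulated entries are discussed in \cite{Bereyhi}.

For the analog setting, the proof of \cite[Lemma 3]{AG} uses \eqref{contr} to bound the norm of the sparsified gradient by $G/(1-\lambda)\approx 2(d/k)G$, where $G$ bounds the gradients. The effect of the scaling factors on the weights is set aside by \cite[Assumption 2]{AG}. Over-the-air designs with and without sparsification are compared in \cite{Edin}. Rescaling gradients by their own norms is known to cause bias \cite{CWH}, and top-$1$ \textit{without} error accumulation is known to diverge \cite{Beznosikov}.

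We borrow several tools. The error-corrected iterate is from \cite{SCJ,Alistarh,Karimireddy}. The rearrangement inequality and the Wirtinger-type inequality \eqref{wirt} are classical \cite{HLP}. Our bound on the peak norm adapts the argument of Dietz and Sleator \cite{DS} for the game in which the fullest of several cups is emptied. Our example for A-DSGD uses cyclically shifted quadratics, as does \cite{Beznosikov}.

\subsection{Our Contributions}

We first show that the worst-case energy gain of top-$k$ sparsification with error accumulation is exactly $d/k$, and that zero-mean gradient noise is not amplified (Theorem~\ref{ThmEnergy}).

We then show that the stability threshold is exactly $2k/(dL)$ for one device, or for devices with a common sparsity pattern. No argument based on \eqref{contr} alone can reach this value. Mismatched patterns make the threshold strictly smaller, and we locate it to within $4\%$ (Theorem~\ref{ThmThreshold}). We also find the best worst-case linear rate of one device to first order (Theorem~\ref{ThmRate}). These results need no assumption on the shape of the gradients.

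Finally, we return to the MAC. We show that A-DSGD can diverge when its weights are unequal (Theorem~\ref{ThmDiverge}), and we analyze a fixed-gain variant in which they are equal by construction (Theorem~\ref{ThmMAC}).

\subsection{Notations}

We let $[i]\triangleq\{1,\dots,i\}$. The all-ones vector is $\one$, and $\|\cdot\|$ is the $l_2$ norm. A bar denotes the average over devices, as in $\bar\bg_t=\frac1M\sum_m\bg_{m,t}$. We assume that $n\triangleq d/k$ is an integer. Otherwise, padding with zeros shows that Theorem~\ref{ThmEnergy} and Lemma~\ref{LemQ}, and hence our convergence guarantees, hold with $n=\lceil d/k\rceil$. For $\bx\in\mathbb{R}^d$, the vector $\bx^\downarrow$ lists the magnitudes of its entries in non-increasing order. We cut $\bx^\downarrow$ into consecutive blocks $\bx^{[1]},\dots,\bx^{[n]}\in\mathbb{R}^k$.

\section{System Model}

At iteration $t\ge0$, device $m$ computes a gradient $\bg_{m,t}$ at $\bt_t$ and forms
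\begin{equation}\label{rec}
\be_{m,t}=\bD_{m,t}+\bg_{m,t},\qquad \bu_{m,t}=\mathrm{sp}_k(\be_{m,t}),\qquad \bD_{m,t+1}=\be_{m,t}-\bu_{m,t},
\end{equation}
with $\bD_{m,0}=\bs0$. The map $\mathrm{sp}_k$ selects $k$ entries of largest magnitude, with ties broken arbitrarily, and sets the others to zero. The vectors $\be$ and $\bu$ are called $\bg^{ec}$ and $\bg^{sp}$ in \cite{AG}. We drop the index $m$ when considering one device, and take all vectors in \eqref{rec} to be zero for $t<0$.

Device $m$ transmits $\bx_{m,t}\in\mathbb{R}^s$, and the PS receives $\sum_m\bx_{m,t}$ plus independent $\mathcal N(0,\sigma^2)$ noise in each entry. The energy $\|\bx_{m,t}\|^2$, averaged over $T$ iterations, may not exceed $\bar P$. The downlink is error-free.

In A-DSGD, $\bx_{m,t}$ is the vector $(\bs A\bu_{m,t},1)$ scaled to a prescribed energy, where $\bs A$ is a shared projection matrix. The PS divides by the last received symbol and applies sparse recovery. With no noise and exact recovery, the update is
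\begin{equation}\label{weighted}
\bt_{t+1}=\bt_t-\eta\,\frac{\sum_m w_{m,t}\bu_{m,t}}{\sum_m w_{m,t}},\qquad w_{m,t}\triangleq\big(1+\|\bs A\bu_{m,t}\|^2\big)^{-1/2}.
\end{equation}
With equal weights, as assumed in \cite{AG} and as on an error-free digital link, this becomes
\begin{equation}\label{equal}
\bt_{t+1}=\bt_t-\eta\,\bar\bu_t .
\end{equation}
Section~\ref{SecEnergy} concerns \eqref{rec} alone, Section~\ref{SecConv} concerns \eqref{equal}, and Section~\ref{SecMAC} treats the weights and the noise.

\section{Energy of the Sparsified Gradients}\label{SecEnergy}

A coordinate may wait arbitrarily long before it is selected. A \textit{rank} cannot, because each iteration removes the first block of the sorted accumulator and moves every other block forward. We therefore follow ranks.

\begin{lemma}\label{LemShift}
Let $\bh_{t,j}\triangleq\be_t^{[j]}-\bD_t^{[j]}$ for $j\in[n]$. Then
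\begin{gather}
\bD_t^{[j]}=\be_{t-1}^{[j+1]}\quad(j<n),\qquad \bD_t^{[n]}=\bs0,\label{shift}\\
\be_t^{[j]}=\sum\nolimits_{i=0}^{n-j}\bh_{t-i,j+i},\qquad \sum\nolimits_{j=1}^n\|\bh_{t,j}\|^2\le\|\bg_t\|^2 .\label{register}
\end{gather}
\end{lemma}
\begin{proof}
Setting the $k$ largest magnitudes of $\be_{t-1}$ to zero gives \eqref{shift}, and iterating \eqref{shift} gives the first part of \eqref{register}. The rearrangement inequality $\ip{\bx}{\by}\le\ip{\bx^\downarrow}{\by^\downarrow}$ implies
\begin{equation}\label{rearr}
\|\bx^\downarrow-\by^\downarrow\|\le\|\bx-\by\|,\qquad \|\bx+\by\|\le\|\bx^\downarrow+\by^\downarrow\| .
\end{equation}
Taking $\bx=\be_t$ and $\by=\bD_t$ gives the second part of \eqref{register}.
\end{proof}

Thus the sorted accumulator is a linear shift register of length $n$, driven by an input whose norm never exceeds that of the gradient.

\begin{theorem}\label{ThmEnergy}
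Every gradient sequence satisfies the following.

(a) For all weights $\gamma_t\ge0$,
\begin{equation}\label{wenergy}
\sum\nolimits_{t\ge0}\gamma_t\|\bu_t\|^2\le n\sum\nolimits_{t\ge0}\Big(\max_{0\le i<n}\gamma_{t+i}\Big)\|\bg_t\|^2 ,
\end{equation}
and for every $T$,
\begin{equation}\label{energy}
\sum\nolimits_{t<T}\|\bu_t\|^2+\|\bD_T\|^2\le\frac dk\sum\nolimits_{t<T}\|\bg_t\|^2 .
\end{equation}

(b) For every $t$,
\begin{equation}\label{peak}
\|\bD_t\|\le\sum_{i=1}^{n-1}\|\bg_{t-i}\|,\qquad \|\bu_t\|\le\sum_{i=0}^{2n-2}\frac{\|\bg_{t-i}\|}{\sqrt{\min\{i+1,n\}}}.
\end{equation}

(c) If the gradients are random and square-integrable, write $\bg_t=\bs\mu_t+\bs\xi_t$, where $\bs\mu_t$ is the mean of $\bg_t$ given the past. Then
\begin{equation}
\Big(\sum\nolimits_{t<T}\E\|\bu_t\|^2\Big)^{1/2}\le\Big(\frac dk\sum\nolimits_{t<T}\E\|\bs\mu_t\|^2\Big)^{1/2}+\Big(\sum\nolimits_{t<T}\E\|\bs\xi_t\|^2\Big)^{1/2}.
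\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppEnergy}.
\end{proof}

\begin{remark}\label{RemOpt}
No sparsifier with bounded accumulated error has a smaller factor than $d/k$. Let $\bg_t=\one$, and let $\bu_t$ be any $k$-sparse vectors with $\sum_{t<T}(\bg_t-\bu_t)=o(T)$. By the Cauchy--Schwarz inequality,
\[
Td-o(T)=\sum\nolimits_{t<T}\ip{\one}{\bu_t}\le\Big(kT\sum\nolimits_{t<T}\|\bu_t\|^2\Big)^{1/2},
\]
so $\sum_{t<T}\|\bu_t\|^2\ge(d/k-o(1))\sum_{t<T}\|\bg_t\|^2$.
\end{remark}

\begin{remark}
The coefficients in the second bound of \eqref{peak} sum to at most $3\sqrt{d/k}$. This factor can replace $(1-\lambda^{t+1})/(1-\lambda)$ in \cite[Lemma 3]{AG}, which grows to about $2d/k$.
\end{remark}

\section{Convergence Analysis}\label{SecConv}

In this section we study the update \eqref{equal}. We let $\bt^*$ be a minimizer of $F$, and define $R\triangleq\|\bt_0-\bt^*\|$.

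\subsection{Preliminaries}

Let $r_t\triangleq\|\bt_t-\eta\bar\bD_t-\bt^*\|^2$. Since $\bt_{t+1}-\eta\bar\bD_{t+1}=\bt_t-\eta\bar\be_t$, we have the identity
\begin{equation}\label{identity}
r_{t+1}-r_t=-2\eta\ip{\bar\bg_t}{\bt_t-\bt^*}+\eta^2\big(\|\bar\be_t\|^2-\|\bar\bD_t\|^2\big).
\end{equation}
We therefore need to compare
\[
Q_T\triangleq\sum\nolimits_{t<T}\big(\|\bar\be_t\|^2-\|\bar\bD_t\|^2\big)\quad\text{with}\quad
\mathcal E_T\triangleq\frac1M\sum\nolimits_{m}\sum\nolimits_{t<T}\|\bg_{m,t}\|^2 .
\]
We call a run \textit{aligned} if, in each iteration, all devices select the same coordinates. Every run with $M=1$ is aligned. We set
\begin{equation}
\Gamma\triangleq\begin{cases} n, & \text{for aligned runs},\\ n/\sin 2<1.1\,n, & \text{in general}.\end{cases}
\end{equation}

\begin{lemma}\label{LemQ}
For all gradient sequences, $Q_T\le\Gamma\mathcal E_T$. Consequently,
\begin{equation}\label{master}
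r_T+2\eta\sum\nolimits_{t<T}\ip{\bar\bg_t}{\bt_t-\bt^*}\le R^2+\eta^2\Gamma\mathcal E_T .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppQ}.
\end{proof}

\begin{assumption}\label{AssLoss}
We have $\bg_{m,t}=\nabla F_{m,t}(\bt_t)$, where each $F_{m,t}$ is convex, $L$-smooth, and minimized at $\bt^*$.
\end{assumption}

This covers mini-batches, taken in any order, of a dataset that the model can fit. We speak of \textit{full batches} if $F_{m,t}=F_m$ for all $t$. For one device with full batches, the assumption says only that $F$ is convex and $L$-smooth. By \cite[Theorem 2.1.5]{Nesterov}, it implies
\begin{equation}\label{coco}
\ip{\bg_{m,t}}{\bt_t-\bt^*}\ge F_{m,t}(\bt_t)-F_{m,t}(\bt^*)+\frac{\|\bg_{m,t}\|^2}{2L}\ge\frac{\|\bg_{m,t}\|^2}{L}.
\end{equation}

\subsection{Stable Learning Rates}

\begin{theorem}\label{ThmThreshold}
(a) Under Assumption~\ref{AssLoss}, let $\eta<2/(\Gamma L)$. Then the iterates are bounded and $\sup_T\mathcal E_T<\infty$. With full batches and strongly convex $F$, we have $\bt_t\to\bt^*$.

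(b) Let $M=1$ and $\eta\ge2/(nL)$. There are an $L$-smooth, $L/(4n^2)$-strongly convex $F$ and an initial point for which, with full batches, the iterates stay bounded away from $\bt^*$.

(c) Let $M=n\ge2$, $k\ge2$, and
\begin{equation}\label{unstable}
\eta>\frac{4}{(n+q)L},\qquad q\triangleq\sqrt{(4n^2-1)/3}.
\end{equation}
There are unit vectors $\bs a_{m,t}$, periodic in $t$, and an initial point for which the losses $F_{m,t}(\bt)=\frac L2\ip{\bs a_{m,t}}{\bt-\bt^*}^2$ give unbounded iterates.
\end{theorem}
\begin{proof}
See Appendix~\ref{AppThreshold}.
\end{proof}

Parts (a) and (b) show that the threshold for aligned runs is exactly $2k/(dL)$, since the example in (b) can be copied to any number of devices. In (c), each device cycles through its own samples of a consistent least-squares problem. As $q>n$, several devices can be unstable at a learning rate that is safe for every single device. For $n,k\ge2$, the threshold over all $M$ and all losses in Assumption~\ref{AssLoss} is therefore $Ck/(dL)$, where
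\[
1.818<2\sin2\le C\le\frac{4n}{n+q}<1.889 .
\]
The upper bound tends to $4/(1+2/\sqrt3)<1.857$ as $n\to\infty$.

\begin{remark}
The contraction \eqref{contr} cannot give part (a) for $n\ge2$. The map $\bx\mapsto(1+\lambda)\bx$ also satisfies \eqref{contr}. With this map and $F(\theta)=L\theta^2/2$, the recursion is linear, with characteristic polynomial $(z+\lambda)(z-1)+\eta L(1+\lambda)z$. It has a root below $-1$ whenever $\eta>2/(nL(1+\lambda)^2)$, and $(1+\lambda)^2$ lies between $2.9$ and $4$.
\end{remark}

\subsection{Convergence Rate}

Let $\hat\bt_T\triangleq\frac1T\sum_{t<T}\bt_t$. For one device with full batches, define the best worst-case linear rate as
\[
\rho^\star\triangleq\inf_{\eta>0}\ \sup\ \limsup_{t\to\infty}\|\bt_t-\bt^*\|^{1/t}.
\]
The supremum is over $L$-smooth, $c$-strongly convex losses, initial points and tie-breaking rules. Let $\kappa\triangleq L/c$.

\begin{theorem}\label{ThmRate}
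(a) Under Assumption~\ref{AssLoss} with full batches, the choice $\eta=1/(\Gamma L)$ gives
\[
F(\hat\bt_T)-F(\bt^*)\le\frac{\Gamma LR^2}{2T}.
\]

(b) For $\kappa>36$ and $\kappa\ge4n^2$,
\begin{equation}\label{rate}
1-\frac{2k}{d\kappa}\le\rho^\star\le1-\frac{2k}{d\kappa}\Big(1-\frac{6}{\sqrt\kappa}\Big).
\end{equation}
The upper bound needs only $\kappa>36$.
\end{theorem}
\begin{proof}
See Appendix~\ref{AppRate}.
\end{proof}

\begin{remark}
Uncompressed gradient descent has the best worst-case factor $(\kappa-1)/(\kappa+1)$ for every $d$ transmitted entries. By \eqref{rate}, top-$k$ has the factor $(\rho^\star)^n=1-(2+o(1))/\kappa$ for the same number of entries, as $\kappa\to\infty$. Likewise, for aligned runs, part (a) is the classical bound for $T/n$ uncompressed iterations. These comparisons omit the cost of locating the entries. They are a worst-case counterpart to the experiment in \cite[Fig.~7(b)]{AG}, which compares different bandwidths at an equal number of transmitted symbols.
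\end{remark}

\section{Power Control over the MAC}\label{SecMAC}

\subsection{Per-Device Normalization}

Consider losses $F_m(\bt)=\frac12(\bt-\bt^*)^T\bs H_m(\bt-\bt^*)$, with positive definite $\bs H_m$ and full batches. With equal weights, the iterates converge for small $\eta$, by Theorem~\ref{ThmThreshold}. Without sparsification, \eqref{weighted} also converges for small $\eta$, since it multiplies $\bt_t-\bt^*$ by a convex combination of the matrices $\bs I-\eta\bs H_m$. The combination of sparsification and normalization can nevertheless fail.

\begin{theorem}\label{ThmDiverge}
Let $d=7$, $k=1$ and $M=15$. There are $\epsilon>0$, positive definite $\bs H_1,\dots,\bs H_{15}$, and $\bt^*$ with the following property. For every $\bs A$ with column norms in $[1-\epsilon,1+\epsilon]$ and every $\eta\in(0,1]$, the update \eqref{weighted} started from $\bt_0=\bs0$ diverges geometrically.
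\end{theorem}
\begin{proof}
See Appendix~\ref{AppDiverge}.
\end{proof}

Error accumulation preserves the sum of the transmitted values, but after normalization what matters is how \textit{often} each coordinate is sent. The two can point in different directions.

\begin{remark}
The example extends to any $d>7$ by appending coordinates that start at their optimum. Only seven columns of $\bs A$ then matter, and the Gaussian matrix of \cite{AG} meets the condition on them with high probability when $s$ is large. One device in the example has much smaller gradients than the others. The theorem thus shows that \cite[Assumption 2]{AG} cannot simply be dropped, and it does not contradict the result proved under that assumption.
\end{remark}

\subsection{A Fixed Gain}

The power constraint is an average over iterations, and \eqref{energy} controls exactly this average. All devices can therefore use a common gain $\alpha$, chosen in advance. Since gradients and encoders may be random, we impose the constraint in expectation.

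\begin{assumption}\label{AssLink}
Given the past and the current gradients, $\E\|\bx_{m,t}\|^2\le\alpha\|\bu_{m,t}\|^2$, and the PS obtains $\bar\bu_t+\bs\omega_t$ with $\E\bs\omega_t=\bs0$ and $\E\|\bs\omega_t\|^2\le\chi d\sigma^2/(M^2\alpha)$.
\end{assumption}

Uncoded transmission with $s=d$ has $\chi=1$, which is also the noise level used to model sparse recovery in \cite{AG}. For smaller $s$, standard compressive sensing with a debiasing step in the spirit of \cite{JM} gives the following.

\begin{lemma}\label{LemLink}
There is an absolute constant $C_0$ such that Assumption~\ref{AssLink} can be met with $\chi=45/2$ whenever $2Mk\le d$, $s$ is even, and $C_0Mk\log\frac{ed}{2Mk}\le s\le 2d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{AppLink}.
\end{proof}

\begin{theorem}\label{ThmMAC}
Let $F$ be convex and differentiable, let $\bar\bg_t$ have mean $\nabla F(\bt_t)$ given the past, and let $\E\|\bg_{m,t}\|^2\le G^2$ for all $m,t$. Under Assumption~\ref{AssLink}, set
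\[
\alpha=\frac{k\bar P}{dG^2},\qquad V\triangleq\frac dk\Big(\frac1{\sin2}+\frac{\chi d\sigma^2}{M^2\bar P}\Big),\qquad \eta=\frac{R}{G\sqrt{VT}},
\]
and update $\bt_{t+1}=\bt_t-\eta(\bar\bu_t+\bs\omega_t)$. Then $\frac1T\sum_{t<T}\E\|\bx_{m,t}\|^2\le\bar P$ for every $m$, and
\[
\E F(\hat\bt_T)-F(\bt^*)\le RG\sqrt{V/T}.
\]
If $F$ is $c$-strongly convex, then for every $\varepsilon>0$,
\[
\Pr\big\{\|\bt_t-\bt^*\|^2>\varepsilon\ \text{for all }t<T\big\}\le\frac{RG}{c\varepsilon}\sqrt{V/T}.
\]
\end{theorem}
\begin{proof}
The power bound follows from \eqref{energy}. In expectation, the channel adds $\eta^2\E\|\bs\omega_t\|^2$ to the right side of \eqref{identity}. Lemma~\ref{LemQ} bounds $Q_T$ on every sample path, so
\[
\frac1T\sum\nolimits_{t<T}\E\ip{\nabla F(\bt_t)}{\bt_t-\bt^*}\le\frac{R^2}{2\eta T}+\frac{\eta G^2V}{2}=RG\sqrt{V/T}.
\]
Each inner product is at least $F(\bt_t)-F(\bt^*)$, and in the strongly convex case at least $c\|\bt_t-\bt^*\|^2$. The inequalities of Jensen and Markov complete the proof.
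\end{proof}

By Remark~\ref{RemOpt}, no larger fixed gain guarantees $\frac\alpha T\sum_{t<T}\|\bu_t\|^2\le\bar P$ for all $T$. The last bound of the theorem holds for every $\varepsilon$, whereas the learning-rate condition of \cite[Theorem 1]{AG} requires $\varepsilon>(\lambda G/c)^2$.

\section{Conclusions}

We have determined the energy cost of top-$k$ sparsification with error accumulation. It is a factor $d/k$, which is the least possible. This gives the exact stability threshold $2k/(dL)$ for aligned devices, and shows that the worst-case progress per transmitted entry matches that of gradient descent to first order. It also supplies a fixed transmit gain, which avoids the instability of per-device normalization.

For mismatched sparsity patterns, we have shown that the threshold is strictly smaller, but we have not found its exact value. We also leave open whether it is smaller for full batches.

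\appendices

\section{Proof of Theorem \ref{ThmEnergy}}\label{AppEnergy}

(a) We have $\|\bu_t\|=\|\be_t^{[1]}\|$, so \eqref{register} gives $\|\bu_t\|^2\le n\sum_{i=0}^{n-1}\|\bh_{t-i,i+1}\|^2$. Therefore
\[
\sum\nolimits_t\gamma_t\|\bu_t\|^2\le n\sum\nolimits_t\sum\nolimits_{i=0}^{n-1}\gamma_{t+i}\|\bh_{t,i+1}\|^2 ,
\]
and the second part of \eqref{register} yields \eqref{wenergy}.

Now replace $\bg_t$ by zero for $t\ge T$. We call this the \textit{truncated sequence}. Its accumulator empties within $n-1$ further iterations, and $\sum_{t\ge T}\|\bu_t\|^2=\|\bD_T\|^2$. Applying \eqref{wenergy} to it with $\gamma_t=1$ gives \eqref{energy}.

(b) By \eqref{register}, $\be_t^\downarrow$ is a sum of $n$ vectors, indexed by $i=0,\dots,n-1$, whose norms are at most $\|\bg_{t-i}\|$. The vector $\bD_t^\downarrow$ is the same sum without the term $i=0$. This proves the first bound.

Let $N_j(\bx)\triangleq\big(\frac1j\sum_{l\le j}\|\bx^{[l]}\|^2\big)^{1/2}$. Removing the largest of $j+1$ numbers does not increase their mean. Hence, for $j<n$, Lemma~\ref{LemShift} gives
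\[
N_j(\be_t)\le N_j(\bD_t)+\|\bg_t\|/\sqrt j\le N_{j+1}(\be_{t-1})+\|\bg_t\|/\sqrt j .
\]
We iterate this from $\|\bu_t\|=N_1(\be_t)$, and finish with
$N_n(\be_{t-n+1})=\|\be_{t-n+1}\|/\sqrt n\le\sum_{i=n-1}^{2n-2}\|\bg_{t-i}\|/\sqrt n$.

(c) For $a>0$, define
\[
\Psi(\be)\triangleq\sum_{j=1}^n\frac{\|\be^{[j]}\|^2}{n-j+1+a},\qquad
\Phi(\bD)\triangleq\sum_{j=1}^{n-1}\frac{\|\bD^{[j]}\|^2}{n-j+a}.
\]
By \eqref{shift}, $\Psi(\be_t)=\|\bu_t\|^2/(n+a)+\Phi(\bD_{t+1})$. The weights in $\Psi$ increase with $j$, so any other ordered partition of the coordinates into blocks of size $k$ gives a sum at least as large. We use the partition $B_1,\dots,B_n$ that sorts $\bD_t$, which depends only on the past. Conditionally on the past,
\[
\E\Psi(\be_t)\le\sum_{j=1}^n\frac{\|(\bD_t+\bs\mu_t)_{B_j}\|^2+\E\|(\bs\xi_t)_{B_j}\|^2}{n-j+1+a}
\le\Phi(\bD_t)+\|\bs\mu_t\|^2+\frac{\E\|\bs\xi_t\|^2}{1+a}.
\]
Here we used $\|\bx+\by\|^2/(p+1)\le\|\bx\|^2/p+\|\by\|^2$ for $p>0$, and the fact that $\bD_t$ vanishes on $B_n$.

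Let $X^2=\sum_{t<T}\E\|\bs\mu_t\|^2$ and $Y^2=\sum_{t<T}\E\|\bs\xi_t\|^2$. Summing over $t$ gives
\[
\sum\nolimits_{t<T}\E\|\bu_t\|^2\le(n+a)(X^2+Y^2/a).
\]
The infimum of the right side over $a>0$ is $(\sqrt nX+Y)^2$.

\section{Proof of Lemma \ref{LemQ}}\label{AppQ}

In an aligned run, $\bar\bu_t$ and $\bar\bD_{t+1}$ have disjoint supports. Hence $Q_T=\sum_{t<T}\|\bar\bu_t\|^2+\|\bar\bD_T\|^2$, which is at most $n\mathcal E_T$ by convexity and \eqref{energy}.

In general, we pass to the truncated sequences and sum over all $t\ge0$. This changes neither $Q_T$ nor $\mathcal E_T$. Let $\beta=(\tan1)/(2n)$. From $4\beta\ip{\bx}{\by}\le\|\bx+\beta\by\|^2$ and convexity,
\[
\|\bar\be_t\|^2-\|\bar\bD_t\|^2=\ip{\bar\bg_t}{\bar\be_t+\bar\bD_t}
\le\frac1{4\beta M}\sum\nolimits_m\|\bg_{m,t}+\beta(\be_{m,t}+\bD_{m,t})\|^2 .
\]
It remains to treat one device. Since $\sum_t\ip{\bg_t}{\be_t+\bD_t}=\sum_t(\|\be_t\|^2-\|\bD_t\|^2)=\sum_t\|\bu_t\|^2$, expanding the square gives
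\begin{equation}\label{split}
\frac1{4\beta}\sum_t\|\bg_t+\beta(\be_t+\bD_t)\|^2
=\frac{n\cot1}{2}\sum_t\|\bg_t\|^2+\frac{\tan1}{2}\sum_t\Big(\cot1\,\|\bu_t\|^2+\frac{\|\be_t+\bD_t\|^2}{4n}\Big).
\end{equation}

For $\tau\ge0$, we follow the block that leaves the register at iteration $\tau$. Put $\bx_0=\bs0$ and $\bx_i=\be_{\tau-n+i}^{[n+1-i]}$ for $i\in[n]$. By \eqref{shift}, $\bx_{i-1}=\bD_{\tau-n+i}^{[n+1-i]}$, and $\|\bx_n\|=\|\bu_\tau\|$. Let $\bs f:[0,1]\to\mathbb{R}^k$ be the piecewise linear function with $\bs f(i/n)=\bx_i$. As $\bs f(0)=\bs0$, integration by parts gives
\begin{equation}\label{wirt}
0\le\int_0^1\|\bs f'(y)-\bs f(y)\cot y\|^2dy=\int_0^1\|\bs f'\|^2-\int_0^1\|\bs f\|^2-\cot1\,\|\bs f(1)\|^2 .
\end{equation}
We have $\int\|\bs f'\|^2=n\sum_i\|\bx_i-\bx_{i-1}\|^2$. Jensen's inequality on each subinterval gives $\int\|\bs f\|^2\ge\frac1{4n}\sum_i\|\bx_i+\bx_{i-1}\|^2$. Thus
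\[
\cot1\,\|\bu_\tau\|^2+\frac1{4n}\sum\nolimits_i\|\bx_i+\bx_{i-1}\|^2\le n\sum\nolimits_i\|\bx_i-\bx_{i-1}\|^2 .
\]
We sum this over $\tau$. Block $j$ of iteration $t\ge0$ occurs exactly once, for $\tau=t+j-1$. By both parts of \eqref{rearr}, the last sum in \eqref{split} is therefore at most $n\sum_t\|\bg_t\|^2$. Since $(\cot1+\tan1)/2=1/\sin2$, we obtain $Q_T\le n\mathcal E_T/\sin2$. Summing \eqref{identity} gives \eqref{master}.

\section{Proof of Theorem \ref{ThmThreshold}}\label{AppThreshold}

We translate so that $\bt^*=\bs0$.

(a) By \eqref{master} and \eqref{coco}, $r_T+\eta(2/L-\eta\Gamma)\mathcal E_T\le R^2$. Hence $r_T$ and $\mathcal E_T$ are bounded, and the gradients tend to zero. By \eqref{peak} so do the accumulators, and the iterates are bounded. With full batches and $c$-strongly convex $F$, we have $c\|\bt_t\|\le\|\bar\bg_t\|\to0$.

(b) If $\eta>2/L$, take $F=\frac L2\|\bt\|^2$ and a nonzero initial point on a coordinate axis. Each iteration multiplies it by $1-\eta L$.

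Now let $2/(nL)\le\eta\le2/L$, and put $b=n\eta/2$. Divide the coordinates into $n$ groups of size $k$. Let $F$ be separable, with partial derivative
\[
\phi_j(x)=\begin{cases}x/b,&x\le b,\\[2pt] 1+\dfrac{x-b}{j(n+j)\eta},&x>b,\end{cases}
\]
in each coordinate of group $j$. All slopes lie in $[L/(4n^2),L]$. Let $a_j=(n+j)/(n+j-1)$, so that $a_1>\dots>a_n>1$. Start the coordinates of group $j$ at $b+j\eta a_j$, where $\phi_j$ equals $a_j$.

We claim that the $j$-th iteration selects group $j$ and moves it to $b$, for $j\in[n]$. Indeed, by induction, each group $l\ge j$ has then accumulated $ja_l$, and each group $l<j$ has accumulated $j-l$.

After these $n$ iterations, every partial derivative has magnitude $1$, and the groups have waited for distinct times. Each later iteration selects the group that has waited for $n$ iterations, and moves it by $n\eta=2b$, from $\pm b$ to $\mp b$. Every coordinate thus keeps the magnitude $b$ forever.

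(c) We first construct gradients for which $Q_T/\mathcal E_T$ is large. We then realize them by least-squares losses.

\textit{Step 1.} For $j\in[n]$, let $b_j=2(n-j)+1$. These numbers have mean $n$ and mean square $q^2$. Put $p_j=q+b_j$ and $S_j=p_1+\dots+p_j$, with $S_0=0$. Divide the coordinates into $n$ groups of size $k$. At device $m$ and iteration $t$, give group $l$ the \textit{age} $j\in[n]$ with $j\equiv t+m+l \pmod n$.

Define $\bg^0_{m,t}$ on the group of age $j$ to be $S_j$ for $t=0$, and $p_j$ for $1\le t\le N$. By induction, for $0\le t\le N$, the vector $\be_{m,t}$ equals $S_j$ on the group of age $j$, and the group of age $n$ is selected. Each coordinate has each age at exactly one device. Each iteration $1\le t\le N$ therefore contributes
\[
d\Big(\frac1n\sum\nolimits_jp_j\Big)\Big(\frac1n\sum\nolimits_j(S_j+S_{j-1})\Big)
=d(q+n)\Big(\frac1n\sum\nolimits_jb_jp_j\Big)=dq(q+n)^2
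\]
to $Q_T$, and $\frac dn\sum_jp_j^2=2dq(q+n)$ to $\mathcal E_T$.

Append $n-1$ zero gradients, which empty the accumulators, and then a negated copy of the whole sequence. The total length is $T=2(N+n)$, and $\sum_{t<T}\bar\bg^0_t=\bs0$. In every iteration, the selected entries are strictly larger in magnitude than the others. Write $Q^0_T$ and $\mathcal E^0_T$ for the two sums. Their ratio tends to $(n+q)/2$ as $N\to\infty$. By \eqref{unstable}, we can fix $N$ such that
\begin{equation}\label{gap}
\eta Q_T^0>2\mathcal E_T^0/L .
\end{equation}

\textit{Step 2.} Since $k\ge2$, there is a unit vector $\bz$ orthogonal to all vectors that are constant on each group. Start from $\bt_0=R\bz$. Recursively set $\bg_{m,t}=\bg^0_{m,t}+\epsilon_{m,t}\bz$, where $\epsilon_{m,t}$ is the root of smaller magnitude of
\[
\epsilon^2-L\ip{\bz}{\bt_t}\,\epsilon+\|\bg^0_{m,t}\|^2-L\ip{\bg^0_{m,t}}{\bt_t}=0 .
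\]
Let $R\to\infty$ with $T$ fixed. If the earlier gradients are $O(1)$, then $\bt_t=R\bz+O(1)$. The linear coefficient is then $-LR+O(1)$ and the constant term is $O(1)$. By induction, every $\epsilon_{m,t}$ is real and $O(1/R)$. It is zero when $\bg^0_{m,t}=\bs0$.

The quadratic equation says that $\|\bg_{m,t}\|^2=L\ip{\bg_{m,t}}{\bt_t}$. Hence $\bg_{m,t}=L\ip{\bs a_{m,t}}{\bt_t}\bs a_{m,t}$, where $\bs a_{m,t}=\bg_{m,t}/\|\bg_{m,t}\|$. If $\bg_{m,t}=\bs0$, we take for $\bs a_{m,t}$ any unit vector orthogonal to $\bt_t$. The gradients thus come from losses of the required form.

For large $R$, the selections are the same as in Step 1, so $Q_T\to Q^0_T$ and $\mathcal E_T\to\mathcal E^0_T$. The accumulators are empty at time $T$. By \eqref{identity} and \eqref{gap},
\[
\|\bt_T\|^2-\|\bt_0\|^2=\eta\big(\eta Q_T-2\mathcal E_T/L\big)>0
\]
for large $R$. Moreover, $\bt_T=\bt_0-\eta\sum_{t<T}\bar\bg_t$ is a multiple of $\bz$. Thus $\bt_T=\rho\bt_0$ with $|\rho|>1$. We repeat the losses with period $T$. The recursion is homogeneous, so $\bt_{iT}=\rho^i\bt_0$ for all $i$.

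\section{Proof of Theorem \ref{ThmRate}}\label{AppRate}

(a) Insert the first inequality of \eqref{coco} into \eqref{master}. For $\eta=1/(\Gamma L)$ the terms in $\mathcal E_T$ cancel, leaving $2\eta\sum_{t<T}(F(\bt_t)-F(\bt^*))\le R^2$. The claim follows by convexity.

(b) Let $\bt^*=\bs0$. If $\eta\ge2/(nL)$, the loss in Theorem~\ref{ThmThreshold}(b) is admissible because $\kappa\ge4n^2$, and its factor is at least $1$. If $\eta<2/(nL)$, the loss $\frac c2\|\bt\|^2$, started on a coordinate axis, has the factor $1-\eta c>1-2/(n\kappa)$. This proves the lower bound.

For the upper bound, set
\[
\epsilon=\kappa^{-1/2},\qquad \eta=\frac{2(1-5\epsilon)}{nL},\qquad c'=\frac{cL}{c+L},\qquad \beta=1-2\eta c'(1-\epsilon).
\]
By \cite[Theorem 2.1.12]{Nesterov}, $\ip{\bg_t}{\bt_t}\ge c'\|\bt_t\|^2+\|\bg_t\|^2/(L+c)$. Also, $\|\bt_t\|^2\ge(1-\epsilon)r_t-\eta^2\|\bD_t\|^2/\epsilon$. Hence \eqref{identity} gives
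\[
r_{t+1}\le\beta r_t-\frac{2\eta\|\bg_t\|^2}{L+c}+\eta^2\big(\|\bu_t\|^2+\|\bD_{t+1}\|^2-\|\bD_t\|^2\big)+\frac{2\eta^3c}{\epsilon}\|\bD_t\|^2 .
\]
Multiply by $\gamma_t=\beta^{-t-1}$ and sum over $t<T$. Write $W_T=\sum_{t<T}\gamma_t\|\bg_t\|^2$. Since $\gamma_t$ increases, summation by parts and \eqref{wenergy}, applied to the truncated sequence, give
\[
\sum_{t<T}\gamma_t\big(\|\bu_t\|^2+\|\bD_{t+1}\|^2-\|\bD_t\|^2\big)\le\sum_{t<T}\gamma_t\|\bu_t\|^2+\gamma_{T-1}\|\bD_T\|^2\le n\beta^{-n}W_T .
\]
By \eqref{peak}, $\sum_{t<T}\gamma_t\|\bD_t\|^2\le n^2\beta^{-n}W_T$. Therefore
\[
\beta^{-T}r_T+\eta DW_T\le R^2,\qquad D\triangleq\frac2{L+c}-\eta n\beta^{-n}\Big(1+\frac{2\eta nc}{\epsilon}\Big).
\]
We have $2\eta nc\le4\epsilon^2$, and hence $\beta^n\ge1-4\epsilon^2$. It follows that $D>0$, because
\[
(1-5\epsilon)(1+4\epsilon)(1+\epsilon^2)\le1-\epsilon-19\epsilon^2<1-4\epsilon^2 .
\]
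Thus $W_T$ is bounded, and $c\|\bt_t\|\le\|\bg_t\|=O(\beta^{t/2})$. Finally,
\[
\sqrt\beta\le1-\frac2{n\kappa}\cdot\frac{(1-5\epsilon)(1-\epsilon)}{1+\epsilon^2}\le1-\frac{2(1-6\epsilon)}{n\kappa}.
\]

\section{Proof of Theorem \ref{ThmDiverge}}\label{AppDiverge}

Let $\bs v=(17/4,1,-1,-1,-1,-1,-1)$, so that $\ip{\bs v}{\one}=1/4$. For each of the seven cyclic shifts $\bs v'$ of $\bs v$, give two devices the matrix
\[
\bs H=4\bs v'\bs v'^T+\bs I-\tfrac17\one\one^T .
\]
It is positive definite, and $\bs H\one=\bs v'$. Let $\bs H_{15}=\epsilon(\frac17\one\one^T+\epsilon\bs I)$. After a translation, we may take $\bt^*=\bs0$ and $\bt_0=\epsilon^{-2}\one$.

\textit{Selections for a constant gradient.} Run \eqref{rec} with $\bg_t=\bs v$. Write B when the big coordinate is selected, and S for one of the six small ones. The small coordinates are served oldest first, and the selections are
\[
\mathrm{BBBBS\ \ BS\ \ BSS\ \ BSS\ \ BSS\ \ BSS}\ \dots
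\]
To verify this, number the iterations from $1$. The small coordinates are selected at iterations $5,7,9,10,12,13,15,16,18,19$, with magnitudes $5,7,9,10,12,13,10,9,9,9$. The waiting times after iteration $19$ equal those after iteration $16$, up to a relabeling of the small coordinates, so the pattern repeats.

From the fourteenth iteration on, any nine consecutive iterations select the big coordinate three times and each small coordinate once. No coordinate accumulates for more than $13$ iterations. The big entry is always $4.25$, $8.5$ or $12.75$, while the small ones are integers. Every comparison thus has a margin of at least $1/4$, except for ties among small coordinates that have never been selected. Their order does not affect the counts.

\textit{An invariant cone.} Let $x(\bt)=\ip{\one}{\bt}/7$ and $x_t=x(\bt_t)$. Define the convex cone
\[
\mathcal C_\delta\triangleq\{\bt:\|\bt-x(\bt)\one\|_\infty\le\delta x(\bt)\}.
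\]
We fix a small $\delta$, and then a much smaller $\epsilon$. The constants in $O(\cdot)$ below are absolute. We prove by induction that
\begin{equation}\label{ind}
\bt_t\in\mathcal C_{2\delta},\qquad x_t\ge x_0/2,\qquad \|\bt_t-\bt_{t-1}\|\le120\,\eta\epsilon x_{t-1},
\end{equation}
where the last condition is omitted for $t=0$.

Suppose that \eqref{ind} holds up to time $t$. An entry that has accumulated for $a\le13$ iterations then equals $ax_t(v'_i+O(\delta))$ at each of the first fourteen devices. At device $15$ it equals $a\epsilon x_t(1+O(\epsilon))$. For small $\delta$, the margins above show that the first fourteen devices follow the constant-gradient pattern. Device $15$ selects an oldest coordinate, which has $a\le7$, with equality for $t\ge6$.

Since $\epsilon x_t\ge1/(2\epsilon)$, each $w_{m,t}\bu_{m,t}$ is a signed coordinate unit vector times $1+O(\epsilon)$. Also, $w_{m,t}=O(1/x_t)$ for $m\le14$. Therefore
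\begin{equation}\label{pilot}
\Big(\sum\nolimits_m w_{m,t}\Big)^{-1}=\min\{t+1,7\}\,\epsilon x_t(1+O(\epsilon)).
\end{equation}
The next step has length at most $105\,\eta\epsilon x_t(1+O(\epsilon))$, which gives the last condition of \eqref{ind} at time $t+1$.

Now consider $63$ consecutive iterations, starting at $\tau\ge13$, during which \eqref{ind} holds. Device $15$ selects each coordinate nine times, with a positive sign. Over the seven shifts, each coordinate plays each role in $\bs v$ once. The other devices therefore give it the signed count $2(21+7-35)=-14$. The total is $-5$, and \eqref{pilot} yields
\begin{equation}\label{growth}
\bt_{\tau+63}=\bt_\tau+35\,\eta\epsilon x_\tau\big(\one+O(\epsilon)\big).
\end{equation}
For small $\epsilon$, this increment lies in $\mathcal C_\delta$, as does $\bt_{13}=x_0(\one+O(\epsilon))$. The iterates at times $13+63i$ thus stay in $\mathcal C_\delta$, with increasing means. Every other iterate is within a relative distance $O(\epsilon)$ of the preceding one of these, or of $\bt_0$. This gives the first two conditions of \eqref{ind} and completes the induction. By \eqref{growth}, $x_{\tau+63}\ge(1+30\eta\epsilon)x_\tau$ for all $\tau\ge13$.

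\section{Proof of Lemma \ref{LemLink}}\label{AppLink}

Let $s'=s/2$. By \cite{BDDW}, for sufficiently large $C_0$ there is $\bs A\in\mathbb{R}^{s'\times d}$ with $\frac12\|\bx\|^2\le\|\bs A\bx\|^2\le\frac32\|\bx\|^2$ for all $2Mk$-sparse $\bx$. Let $\bs B_t$ consist of a uniformly random set of $s'$ rows of $\sqrt{d/s'}\,\bs I$. It is drawn afresh in each iteration and known to all parties. Then $\E[\bs B_t^T\bs B_t]=\bs I$ and $\E\|(\bs B_t^T\bs B_t-\bs I)\bx\|^2\le(d/s')\|\bx\|^2$.

Device $m$ sends $\sqrt{2\alpha/5}\,(\bs A\bu_{m,t},\bs B_t\bu_{m,t})$, whose expected energy is at most $\alpha\|\bu_{m,t}\|^2$. After rescaling, the PS has $\by_1=\bs A\bar\bu_t+\bz_1$ and $\by_2=\bs B_t\bar\bu_t+\bz_2$, with noise variance $\sigma_0^2=5\sigma^2/(2M^2\alpha)$.

Let $\hat\bx$ minimize $\|\by_1-\bs A\bx\|$ over $Mk$-sparse vectors. We make no claim about the cost of this search. Then $\|\bs A(\hat\bx-\bar\bu_t)\|\le2\|\bz_1\|$, so $\E\|\hat\bx-\bar\bu_t\|^2\le8s'\sigma_0^2$. The PS outputs $\hat\bx+\bs B_t^T(\by_2-\bs B_t\hat\bx)$, with error
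\[
\bs\omega_t=(\bs B_t^T\bs B_t-\bs I)(\bar\bu_t-\hat\bx)+\bs B_t^T\bz_2 .
\]
Since $\bar\bu_t-\hat\bx$ is independent of $(\bs B_t,\bz_2)$, this error has mean zero and second moment at most $8d\sigma_0^2+d\sigma_0^2=\frac{45}{2}\,d\sigma^2/(M^2\alpha)$.

\end{document}
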